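# Sharp Range of the Viscosity Coefficient in an Iterative Method for Countable Nonexpansive Mappings with an Affine Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how large $\gamma$ may be in Inchan's iteration $x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nu_n$ in a Hilbert space. We find the exact critical value when the contraction $f$ is affine, $\beta_n/\alpha_n$ has a finite limit, and $n\alpha_n$ has a limit in $[0,\infty]$. Below this value the iterates converge strongly for all admissible data. Above it they are unbounded for some data, once finitely many initial parameters are dropped. The critical case is left open. The value for a countable family can be smaller than the value for one mapping by an arbitrarily large factor. For an arbitrary contraction and the same parameters we obtain a sufficient condition for convergence and, if $n\alpha_n\to\infty$, the exact critical value for boundedness.

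**Keywords:** countable nonexpansive mappings, equilibrium problems, viscosity approximation, sharp threshold

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. The equilibrium points of a bifunction $F:H\times H\to\mathbf R$ form the set
$$EP(F)=\{x:F(x,y)\ge0\text{ for all }y\in H\}.$$
We fix a contraction $f:H\to H$ with coefficient $\alpha\in(0,1)$ and a bounded self-adjoint operator $A$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$. For $\gamma>0$ put $G=A-\gamma f$. The methods below seek a point $z$ of a closed convex set $\Omega$ such that
$$\langle Gz,x-z\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1}$$

In 2006, Marino and Xu [9] extended the viscosity method of Moudafi [10] to the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n,\tag{2}$$
with $T$ nonexpansive. For suitable $\alpha_n$ they proved strong convergence to the solution of (1) on $\mathrm{Fix}(T)$, provided that
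$$0<\gamma<\bar\gamma/\alpha.\tag{3}$$

In 2007, Plubtieng and Punpaeng [11] added an equilibrium step to (2). In 2009, Inchan [6] admitted countably many nonexpansive mappings $T_n$ and an averaging term:
$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in H,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nu_n.\end{cases}\tag{4}$$
Theorem 3.2 of [6] treats $\beta_n\to0$, and Theorem 3.4 there treats $\beta_n$ bounded away from $0$ and $1$. Both assume (3).

Later, Tian [13] and Ceng, Ansari and Yao [3] allowed a nonlinear $A$, but they retain a condition of the form (3). The recent sharp thresholds in [15] concern the resolvent parameters. In contrast, Yamada's hybrid steepest descent method [14] needs only that $G$ be Lipschitz and strongly monotone. That method evaluates $f$ and $A$ at the same point, and (4) does not.

In this paper we study where, between (3) and strong monotonicity, the scheme (4) stops working. The answer involves
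$$\kappa=\liminf_{n\to\infty}\frac{\beta_n}{\alpha_n},\qquad\sigma=\liminf_{n\to\infty}\frac1{n\alpha_n}.\tag{5}$$
Section 2 states the standing hypotheses and defines numbers $\gamma_1,\gamma_2,\gamma_3\in[\bar\gamma/\alpha,\infty]$ from $A,f,\kappa,\sigma$. Suppose that both lower limits in (5) are limits and that $\kappa<\infty$. In Section 3 we prove the following.

1. For affine $f$ and one mapping $T_n\equiv T$, the critical value for convergence is $\gamma_1$. It is given by an explicit formula involving only lines and planes in $H$.
2. For affine $f$ and countable families, the critical value is $\min\{\gamma_1,\gamma_2\}$.
3. For every contraction $f$, convergence holds below these values. If $\sigma=0$, the critical value for boundedness with countable families is $\gamma_3$.

Here "critical" means that the property holds for all data at smaller $\gamma$, while at each larger $\gamma$ some data give unbounded iterates, after finitely many initial parameters are dropped. We do not decide the critical case. Nor do we claim that the convergence range is sharp for each nonaffine $f$.

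For example, let $A=\mathrm{diag}(1,9)$ on $\mathbf R^2$, let $f$ be $\alpha$ times a quarter turn, and let $\beta_n=0$. Then $G$ is strongly monotone for every $\gamma$, and (3) reads $\gamma\alpha<1$. The true limits are as follows.

| Mappings | $\alpha_n$ | Critical value of $\gamma\alpha$ |
|---|---|---|
| countable family | $n^{-1/2}$ | $3$ |
| countable family | $n^{-1}$ | $\sqrt{20}$ |
| one mapping | either choice | $5$ |

Thus the passage from one mapping in [11] to countably many in [6] has a cost that cannot be seen in the range (3).

We borrow Cesàro means and nonexpansive sequences from nonlinear ergodic theory [2, 5, 12], and maximal orbit averages from ergodic optimization [7]. The rotation example in Theorem 3.7 uses the classical averaging principle [8].

## 2 Preliminary Notes

This section fixes the hypotheses and the growth rates used later. The bifunction is assumed to satisfy, for all $x,y,w\in H$:

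(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The nonexpansive mappings $T_n:H\to H$ are assumed to satisfy the condition of [1]:
$$\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty\quad\text{for every bounded }B\subset H.\tag{6}$$
Hence they converge, uniformly on bounded sets, to a nonexpansive mapping $T$. We call the data $(F,\{T_n\})$ *admissible* if also $\mathrm{Fix}(T)=\bigcap_n\mathrm{Fix}(T_n)$ and $\Omega:=\mathrm{Fix}(T)\cap EP(F)\ne\emptyset$. Admissible data are *uniform* if
$$\sup_{x\in H}\frac{\|T_nx-Tx\|}{1+\|x\|}\to0.$$
This holds when $T_n\equiv T$, and also when (6) holds with $B=H$. The set $B$ is not specified in [6], and our results cover both readings.

We always assume:

**(C1)** $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, $r_n>0$, and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\sum|\alpha_{n+1}-\alpha_n|<\infty,\quad\limsup\beta_n<1,\quad r_n\to r\in(0,\infty).$$

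For positive $\alpha_n$, this includes the parameters of both theorems of [6]. For the counterexamples only, we add:

**(C2)** both lower limits in (5) are limits, $\kappa<\infty$, and $2\beta_n+\alpha_n(\|A\|+\gamma\alpha)\le\frac14$ for all $n$.

Given the rest of (C2), its last inequality holds after finitely many terms are dropped. This changes neither $\kappa$ nor $\sigma$. We write $\tau_n=\sum_{j<n}\alpha_j$.

**Lemma 2.1** [4] *For $s>0$ and $x\in H$ there is exactly one point $u=J_sx$ with $F(u,y)+\frac1s\langle y-u,u-x\rangle\ge0$ for all $y$. The mapping $J_s$ is firmly nonexpansive, and $\mathrm{Fix}(J_s)=EP(F)$.*

Put $S_n=T_nJ_{r_n}$ and $S=TJ_r$. These mappings are nonexpansive and fix every point of $\Omega$. The next two lemmas are standard; compare [2, 12] for the second.

**Lemma 2.2** *We have $\mathrm{Fix}(S)=\Omega$, and $S_n\to S$ uniformly on bounded sets. For uniform data, $\sup_x\|S_nx-Sx\|/(1+\|x\|)\to0$.*

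**Proof.** If $Sx=x$ and $p\in\Omega$, then
$$\|x-p\|^2\le\|J_rx-p\|^2\le\|x-p\|^2-\|x-J_rx\|^2.$$
So $J_rx=x=Tx$. Next, adding the inequalities that define $J_sx$ and $J_rx$ and using (A2) gives $\|J_sx-J_rx\|\le|s/r-1|\,\|x-J_rx\|$. Therefore
$$\|S_nx-Sx\|\le|r_n/r-1|\,\|x-J_rx\|+\|T_nJ_rx-TJ_rx\|,$$
which proves the remaining claims. ⋄

**Lemma 2.3** *Let $z\in\Omega$ solve (1), and let $R,\varepsilon>0$. For all large $m$,*
$$\Big\langle Gz,\;z-\frac1m\sum_{j=1}^mS^jx\Big\rangle\le\varepsilon\quad\text{whenever }\|x-z\|\le R.$$

**Proof.** Let $y=\frac1m\sum_{j=1}^mS^jx$. Since $\|S^{j+1}x-Sy\|\le\|S^jx-y\|$,
$$m\|y-Sy\|^2=\sum_{j=1}^m\big(\|S^jx-Sy\|^2-\|S^jx-y\|^2\big)\le\|Sx-Sy\|^2\le4R^2.$$
By demiclosedness of $I-S$, every weak cluster point of such means as $m\to\infty$ lies in $\Omega$. The claim now follows from (1). ⋄

Put $k=\kappa$ if $\kappa<\infty$. Otherwise let $k$ be any finite nonnegative number. For $w\in H$, $t>0$ and unit vectors $e,e'$, define
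$$q_{w,t}(e,e')=\frac\gamma t\langle f(w+te)-f(w),e'\rangle-\langle Ae',e'\rangle-\frac k2\|e-e'\|^2.\tag{7}$$
We have $|q_{w,t}|\le K:=\gamma\alpha+\|A\|+2k$. Also, $q_{w,t}$ is Lipschitz in $(e,e')$, uniformly in $(w,t)$.

A *string of length $m$* is a list of unit vectors $e_0,\dots,e_m$. Its *gain* at $(w,t)$ is $\sum_{j<m}q_{w,t}(e_j,e_{j+1})$. The string is *closed* if $e_m=e_0$, and *nonexpansive* if
$$\|e_{j+1}-e_{l+1}\|\le\|e_j-e_l\|\quad(0\le j,l<m).$$

Let $\Lambda(w,t)$ be the supremum, over closed strings, of the gain at $(w,t)$ divided by the length. Let $g_m$ be the supremum of the gains of nonexpansive strings of length $m$, over all $(w,t)$. Set
$$\lambda=\lim_{m\to\infty}\frac{g_m}m,\qquad\Lambda=\sup_{w,t}\Lambda(w,t),\qquad\Lambda_\infty=\liminf_{t\to\infty}\Lambda(0,t).$$
The first limit exists because $g_m$ is subadditive. Viewing these numbers as functions of $\gamma>0$, define
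$$\gamma_1=\sup\{\gamma:\lambda<0\},\quad\gamma_2=\sup\{\gamma:\Lambda<\sigma\},\quad\gamma_3=\sup\{\gamma:\Lambda_\infty<0\}.\tag{8}$$
All three are at least $\bar\gamma/\alpha$, since $q_{w,t}\le\gamma\alpha-\bar\gamma$.

**Lemma 2.4**

*(a) Every string of length $m$ has gain at most $m\Lambda(w,t)+2K$ at $(w,t)$. If $\Lambda(w,t)>\mu$, then for every $m$ each unit vector begins a string of length $m$ with gain at least $m\mu-2K$.*

*(b) $|\Lambda(w,t)-\Lambda(0,t)|\le2\gamma\alpha\|w\|/t$ and $|\Lambda(w,t')-\Lambda(w,t)|\le2\gamma\alpha|t'-t|/t$.*

*(c) $\lambda\le\Lambda$, and $\langle Gx-Gy,x-y\rangle\ge-\lambda\|x-y\|^2$ for all $x,y$.*

*(d) Each strict inequality in (8) holds for all $\gamma$ below the corresponding supremum. The reverse strict inequality holds for all $\gamma$ above it.*

**Proof.** (a) Replacing an end vector changes the gain by at most $2K$. Closing the string gives the first claim. For the second, extend periodically a closed string with mean gain above $\mu$. Some run of $m$ consecutive steps has gain above $m\mu$, and we replace its first vector.

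(b) The same bounds hold for $q_{w,t}$, by the Lipschitz property of $f$.

(c) The first claim follows from (a). Constant strings give $\lambda\ge q_{w,t}(e,e)=-\langle G(w+te)-Gw,e\rangle/t$.

(d) Let $\chi$ be one of $\lambda,\Lambda,\Lambda_\infty$. By (7),
$$\chi(\theta\gamma)\le\theta\chi(\gamma)-(1-\theta)\bar\gamma\quad(0<\theta<1).$$
So if $0\le s<\infty$ and $\chi(\gamma)\le s$, then $\chi<s$ on $(0,\gamma)$. This gives both claims. If $\sigma=\infty$, then $\gamma_2=\infty$ and the claim for $\gamma_2$ is trivial. ⋄

## 3 Main Results

We first prove convergence and then construct the examples that limit it.

Let $\{x_n\}$ be generated by (4) from admissible data, and fix $z\in\Omega$. Put
$$\xi_n=x_n-z,\qquad\eta_n=S_nx_n-z,\qquad\rho_n=\|\xi_n\|\ge\|\eta_n\|.$$
Then $\xi_{n+1}=\zeta_n+\alpha_np_n$, where
$$\zeta_n=\beta_n\xi_n+(1-\beta_n)\eta_n,\qquad p_n=\gamma(f(x_n)-f(z))-A\eta_n-Gz.$$
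Consequently
$$\rho_{n+1}^2=\rho_n^2-d_n+2\alpha_n\langle p_n,\zeta_n\rangle+\alpha_n^2\|p_n\|^2,\tag{9}$$
$$d_n=(1-\beta_n)(\rho_n^2-\|\eta_n\|^2)+\beta_n(1-\beta_n)\|\xi_n-\eta_n\|^2\ge0.\tag{10}$$
For $\delta>0$ put $W_n=\log\max\{1,\rho_n/\delta\}$. Since $\|p_n\|=O(1+\rho_n)$, there is a constant $C_\delta$ with
$$W_{n+1}\le W_n+C_\delta\alpha_n.\tag{11}$$

Fix $m\ge1$ and call $n=m,2m,\dots$ *block indices*. For such $n$ put
$$h_n=\sum_{j=0}^{m-1}\alpha_{n+j},\qquad v_n=\sum_{j=0}^{m-1}|\alpha_{n+j+1}-\alpha_{n+j}|.$$
Choose positive $\varepsilon_n\to0$ with $\sum v_n/\varepsilon_n<\infty$. Call $n$ *good* if $v_n\le\varepsilon_nh_n$, and *bad* otherwise. Then $\sum_{\rm bad}h_n<\infty$ and $\sum_{\rm good}h_n=\infty$. Along good indices, $\alpha_{n+j}/\alpha_n\to1$ for $0\le j\le m$.

For $\mu\in\mathbf R$ let
$$\mathcal N(m,\delta,\mu)=\{n\text{ good}:\ \rho_n\ge\delta,\ \rho_{n+m}>\rho_n\exp(\mu h_n)\}.$$

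**Lemma 3.1** *Suppose that $\mathcal N(m,\delta,\mu)$ is finite. If $\mu>0$, then $\rho_n=O(\exp(\mu\tau_n))$. If $\mu<0$, then $\limsup\rho_n\le\delta$.*

**Proof.** Let $n'<n$ be large block indices such that $W$ is positive at every block index in $(n',n]$. The hypothesis and (11) give
$$W_n\le W_{n'}+C_\delta h_{n'}+\mu\sum_{\substack{n'<l<n\\ l\text{ good}}}h_l+C_\delta\sum_{\substack{l>n'\\ l\text{ bad}}}h_l.\tag{12}$$
Fix a large block index $n_0$. When $W_n>0$, take for $n'$ the last block index in $[n_0,n)$ at which $W$ vanishes, or $n_0$ if there is none.

For $\mu>0$ this gives $W_n\le\mu\tau_n+O(1)$. For $\mu<0$, (12) forces $W$ to vanish at infinitely many block indices. Then $n'\to\infty$, and (12) gives $W_n\to0$. The indices inside blocks are covered by (11). ⋄

**Lemma 3.2** *Suppose that $\mathcal N(m,\delta,\mu)$ is infinite, and let $n\to\infty$ in this set. Then the unit vectors $e_j=\xi_{n+j}/\rho_{n+j}$, $0\le j\le m$, are eventually defined. For $0\le j<m$,*
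$$\frac{\rho_{n+j+1}}{\rho_n}\to1,\qquad\rho_{n+j}-\|\eta_{n+j}\|=O(\alpha_n\rho_n),\qquad\frac{\eta_{n+j}}{\rho_n}=e_{j+1}+o(1).\tag{13}$$
*Moreover,*
$$\mu\le\frac1m\sum_{j<m}q_{z,\rho_n}(e_j,e_{j+1})-\frac1{\rho_n}\Big\langle Gz,\frac1m\sum_{j=1}^me_j\Big\rangle+o(1).\tag{14}$$

**Proof.** Since $\rho_n\ge\delta$, (11) gives $\rho_{n+j}=O(\rho_n)$. Within the block, the last two terms of (9) are therefore $O(\alpha_n\rho_n^2)$. On the other hand,
$$\rho_{n+m}^2-\rho_n^2\ge2\mu h_n\rho_n^2.\tag{15}$$
Summing (9) shows that each $d_{n+j}$ is $O(\alpha_n\rho_n^2)$. As $\limsup\beta_n<1$, the first two parts of (13) follow from (9) and (10). We also get
$$\|\zeta_{n+j}-\eta_{n+j}\|^2\le\frac{d_{n+j}}{1-\beta_{n+j}}=o(\rho_n^2).$$
Since $\zeta_{n+j}=\xi_{n+j+1}+O(\alpha_n\rho_n)$, both $\zeta_{n+j}/\rho_n$ and $\eta_{n+j}/\rho_n$ equal $e_{j+1}+o(1)$.

Next, $\beta_l(1-\beta_l)\ge(k-o(1))\alpha_l$. This follows from (5) when $\beta_l\le\sqrt{\alpha_l}$, and from $\limsup\beta_l<1$ otherwise. Hence
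$$\frac{d_{n+j}}{\alpha_n\rho_n^2}\ge k\|e_j-e_{j+1}\|^2-o(1).$$
Finally,
$$\frac{p_{n+j}}{\rho_n}=\frac\gamma{\rho_n}\big(f(z+\rho_ne_j)-f(z)\big)-Ae_{j+1}-\frac{Gz}{\rho_n}+o(1).$$
Insert these estimates in (9), sum over the block, and divide by $2m\alpha_n\rho_n^2$. Comparison with (15) gives (14). ⋄

**Theorem 3.3** *Let $f$ be any contraction, let (C1) hold, and let the data be admissible. Suppose that $\lambda<0$, and that either the data are uniform or $\Lambda<\sigma$. Then (1) has a unique solution $z\in\Omega$, and for every $x_1$ the sequences $\{x_n\}$ and $\{u_n\}$ in (4) converge strongly to $z$.*

**Proof.** By Lemma 2.4(c), the Lipschitz mapping $G$ is strongly monotone. So (1) has a unique solution $z$, which we use in the notation above.

*Step 1. If $\Lambda<\sigma$, then $\alpha_n\rho_n\to0$.* Choose a nonzero $\mu\in(\Lambda,\sigma)$. Take $m$ and $\delta$ so large that
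$$\Lambda+2K/m+\|Gz\|/\delta<\mu.$$
By (14) and Lemma 2.4(a), the set $\mathcal N(m,\delta,\mu)$ is finite. If $\mu<0$, Lemma 3.1 shows that $\{\rho_n\}$ is bounded. If $\mu>0$, choose $\sigma'\in(\mu,\sigma)$. Eventually $\alpha_n\le1/(\sigma'n)$, so Lemma 3.1 gives $\rho_n=O(n^{\mu/\sigma'})$. In both cases $\alpha_n\rho_n\to0$.

*Step 2. Choice of blocks.* Now let $\delta>0$ be arbitrary. Put
$$\varepsilon=-\lambda/4,\qquad\mu=\lambda+3\varepsilon<0,\qquad R=\delta+\|Gz\|/\varepsilon.$$
Choose $m$ so large that $g_m\le m(\lambda+\varepsilon)$ and that Lemma 2.3 holds with radius $R$ and bound $\varepsilon\delta^2$. We claim that $\mathcal N(m,\delta,\mu)$ is finite. Suppose not, and let $n\to\infty$ in this set.

*Step 3. The directions $e_j$ nearly follow one mapping.* We show that there are $t_n>0$ with
$$S(z+t_ne_j)=z+t_ne_{j+1}+o(t_n)\quad(0\le j<m).\tag{16}$$
For uniform data, (13) and Lemma 2.2 give this with $t_n=\rho_n$.

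Otherwise Step 1 applies. Take $t_n=t=\delta/2$, which is eventually smaller than $\rho_{n+j}$. Put
$$y=S_{n+j}(z+te_j)-z,\qquad e'=\eta_{n+j}/\|\eta_{n+j}\|=e_{j+1}+o(1).$$
Nonexpansiveness gives $\|y\|\le t$ and $\|\eta_{n+j}-y\|\le\rho_{n+j}-t$. Thus, by (13) and Step 1,
$$\langle y,e'\rangle\ge\|\eta_{n+j}\|-\rho_{n+j}+t=t-o(1).$$
It follows that $\|y-te'\|^2\le2t^2-2t\langle y,e'\rangle\to0$. Since $S_{n+j}\to S$ uniformly on the ball of radius $t$ about $z$, we obtain (16).

*Step 4. The gain term in (14).* Pass to a subsequence on which the Gram matrices $\Gamma_n$ of $e_0,\dots,e_m$ converge to a matrix $\Gamma$. Its diagonal entries equal $1$. By (16) and the nonexpansiveness of $S$, we have $\Gamma_{j+1,l+1}\ge\Gamma_{j,l}$.

There are strings with Gram matrix exactly $\Gamma$ within $o(1)$ of our strings. In finite dimension, pass to a convergent subsequence of the strings. In infinite dimension, write the operator with columns $e_j$ as $U_n\Gamma_n^{1/2}$, with $U_n:\mathbf R^{m+1}\to H$ an isometry, and take the columns of $U_n\Gamma^{1/2}$.

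The new strings are nonexpansive. Hence the first term on the right of (14) is at most $\lambda+\varepsilon+o(1)$.

*Step 5. The term containing $Gz$.* If $\rho_n>R$, this term is at most $\varepsilon$. Along indices with $\rho_n\le R$, (13) and Lemma 2.2 give $x_{n+j}=S^jx_n+o(1)$. The term then equals
$$\frac1{\rho_n^2}\Big\langle Gz,\;z-\frac1m\sum_{j=1}^mS^jx_n\Big\rangle+o(1)\le\varepsilon+o(1).$$

Thus (14) gives $\mu\le\lambda+2\varepsilon$, a contradiction. The claim is proved, and Lemma 3.1 yields $\limsup\rho_n\le\delta$. As $\delta$ was arbitrary, $x_n\to z$. Finally, $\|u_n-z\|\le\rho_n\to0$. ⋄

Condition (3) implies $\lambda\le\Lambda<0$. So Theorem 3.3 contains both theorems of [6], with their hypotheses read as in Section 2. It also gives two simple tests that go beyond (3).

**Corollary 3.4** *Under (C1), the conclusion of Theorem 3.3 holds for all admissible data in each of the following cases.*

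*(a) $G$ is strongly monotone with constant $\mu>0$, and $\kappa>\gamma^2\alpha^2/(2\mu)$. In particular, strong monotonicity suffices if $\beta_n/\alpha_n\to\infty$.*

*(b) $\kappa<\infty$, there is $\nu\in[-\alpha,\alpha]$ with $\langle f(x)-f(y),x-y\rangle\le\nu\|x-y\|^2$ for all $x,y$, and*
$$\gamma^2\alpha^2+2\kappa\gamma\nu<\bar\gamma^2+2\kappa\bar\gamma.\tag{17}$$

**Proof.** In case (a) we may take $k>\gamma^2\alpha^2/(2\mu)$. Then
$$q_{w,t}(e,e')\le-\mu+\gamma\alpha\|e-e'\|-\frac k2\|e-e'\|^2\le-\mu+\frac{\gamma^2\alpha^2}{2k}<0.$$
In case (b) put $\varphi=(f(w+te)-f(w))/t$. Then
$$q_{w,t}(e,e')\le\|\kappa e+\gamma\varphi\|-\kappa-\bar\gamma\le\sqrt{\kappa^2+2\kappa\gamma\nu+\gamma^2\alpha^2}-\kappa-\bar\gamma<0.$$
In both cases $\lambda\le\Lambda<0\le\sigma$. ⋄

The next theorem exhibits the obstruction that is special to countable families. The iterates escape while the mappings become zero on larger and larger balls.

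**Theorem 3.5** *Let $f$ be any contraction, and let (C1) hold.*

*(a) If $\Lambda_\infty<0$, then $\{x_n\}$ is bounded for all admissible data and all $x_1$.*

*(b) If (C2) holds and $\Lambda_\infty>\sigma$, then $\|x_n\|\to\infty$ for some admissible data and some $x_1$. These data can be chosen so that $F=0$, $\mathrm{Fix}(T_n)=\{0\}$ for all $n$, and on each ball $T_n=0$ for all large $n$.*

*In particular, suppose that $\sigma=0$. Then boundedness always holds for $\gamma<\gamma_3$, and under (C2) it can fail for $\gamma>\gamma_3$.*

**Proof.** (a) Fix $z\in\Omega$. By Lemma 2.4(b) there are $\vartheta>0$ and $t_l\to\infty$ such that $\Lambda(z,t)\le\Lambda_\infty/2$ on every interval $I_l=[t_l,(1+\vartheta)t_l]$. Choose $m$ and $\delta$ with
$$\Lambda_\infty/2+2K/m+\|Gz\|/\delta<0,$$
and discard the intervals with $t_l<\delta$. By (14) with $\mu=0$ and Lemma 2.4(a), we have $\rho_{n+m}\le\rho_n$ for all large good $n$ with $\rho_n\in\bigcup_lI_l$.

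Suppose that $\{\rho_n\}$ is unbounded. By (11), it is unbounded along block indices. For large $l$, let $n$ be the first block index with $\rho_n>(1+\vartheta)t_l$. Let $n'$ be the last earlier block index with $\rho_{n'}<t_l$. Then $n'\to\infty$ as $l\to\infty$, and (11) gives
$$\log(1+\vartheta)\le C_\delta h_{n'}+C_\delta\sum_{j>n',\ j\text{ bad}}h_j\to0,$$
which is impossible.

(b) We first construct the trajectory $x_j=\rho_je_j$ and then the mappings. Choose $\varepsilon,t_0>0$ with $\Lambda(0,t)>\sigma+4\varepsilon$ for $t\ge t_0$. Fix $m\ge2K/\varepsilon$.

Suppose that a number $\rho_n\ge t_0$ and a unit vector $e_n$ are given at a block index $n$. By Lemma 2.4(a), choose unit vectors $e_{n+1},\dots,e_{n+m}$ such that the numbers
$$q_j=q_{0,\rho_n}(e_j,e_{j+1})\quad(n\le j<n+m)$$
have sum at least $m(\sigma+3\varepsilon)$. For these $j$ put
$$\rho_{j+1}=\rho_j\exp\big(\alpha_j(q_j-\varepsilon)\big).$$
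Since $|\alpha_j-\alpha_n|\le v_n$ within the block,
$$\log(\rho_{n+m}/\rho_n)\ge(\sigma+2\varepsilon)h_n-Cv_n,\qquad C=m(K+\sigma+3\varepsilon).$$
Start with any unit vector $e_m$ and with $\rho_m=t_0\exp(C\sum v_n)$. Then $\rho_n\ge t_0$ at all block indices, so the construction continues indefinitely. Moreover, $\log\rho_j\ge(\sigma+2\varepsilon)\tau_j-O(1)$. Eventually $\alpha_j\ge1/((\sigma+\varepsilon)j)$, and therefore
$$\alpha_j\rho_j\to\infty.\tag{18}$$

Define $y_j$ by
$$((1-\beta_j)I-\alpha_jA)y_j=x_{j+1}-\beta_jx_j-\alpha_j\gamma f(x_j).\tag{19}$$
By (C2), the operator on the left has an inverse of norm at most $4/3$. This inverse equals $I+\alpha_j(\kappa I+A)+o(\alpha_j)$.

For $j$ in the block of $n$, put $\varphi_j=(f(\rho_ne_j)-f(0))/\rho_n$. Then $f(x_j)=\rho_j(\varphi_j+o(1))$, and so
$$\frac{y_j}{\rho_j}=e_{j+1}+\alpha_j\big[(q_j-\varepsilon)e_{j+1}+\kappa(e_{j+1}-e_j)+Ae_{j+1}-\gamma\varphi_j\big]+o(\alpha_j).$$
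The bracket is bounded, and by (7) its inner product with $e_{j+1}$ is $-\varepsilon$. Hence (18) gives
$$R_j:=\rho_j-\|y_j\|=(\varepsilon+o(1))\alpha_j\rho_j\to\infty.$$

Choose $N\ge m$ with $R_j>0$ for $j\ge N$. For $j=N-1,\dots,1$ in turn, define $x_j=\rho_je_j$ afresh with any unit vector $e_j$, and define $y_j$ by (19). By (C2),
$$\|y_j\|\le\tfrac43(\rho_{j+1}+\gamma\|f(0)\|)+\tfrac13\rho_j.$$
So a large enough $\rho_j$ makes $R_j=\rho_j-\|y_j\|$ positive for these indices too.

Write $y_j=\|y_j\|\hat y_j$ with $\|\hat y_j\|=1$, and set
$$T_jx=\max\{\langle x,e_j\rangle-R_j,\,0\}\;\hat y_j.$$
This mapping is nonexpansive and vanishes on the ball of radius $R_j$ about $0$. It also satisfies $\|T_jx\|<\|x\|$ for $x\ne0$. Thus (6) holds, $T=0$, and all the fixed point sets equal $\{0\}$.

With $F=0$ we have $u_j=x_j$ and $T_jx_j=y_j$. Hence (19) is exactly (4), and $\|x_j\|\to\infty$.

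The last assertion of the theorem follows from Lemma 2.4(d). ⋄

From now on let $f(x)=Lx+f(0)$ be affine, and let $\kappa<\infty$. Put
$$M=\kappa I+\gamma L,\qquad D=\kappa I+A.$$
Then (7) becomes $q(e,e')=\langle Me,e'\rangle-\langle De',e'\rangle$. It does not depend on $(w,t)$, so $\Lambda_\infty=\Lambda$.

For orthonormal $a,b$ and $\theta\in\mathbf R$, put
$$\Phi(a,b,\theta)=\tfrac12\Big[\cos\theta\,(\langle Ma,a\rangle+\langle Mb,b\rangle)+\sin\theta\,(\langle Ma,b\rangle-\langle Mb,a\rangle)-\langle Da,a\rangle-\langle Db,b\rangle\Big].$$
Identify the plane spanned by $a,b$ with $\mathbf C$, and let $Q$ be its rotation through $\theta$. The quadratic form $e\mapsto\langle Me,Qe\rangle-\langle DQe,Qe\rangle$ has trace $2\Phi(a,b,\theta)$. So for some $c\in\mathbf C$,
$$q(e,Qe)=\Phi(a,b,\theta)+\mathrm{Re}(ce^2)\quad(|e|=1).\tag{20}$$

**Lemma 3.6** *For affine $f$ and $\kappa<\infty$,*
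$$\lambda=\max\Big\{\sup_{\|a\|=1}\big(|\langle Ma,a\rangle|-\langle Da,a\rangle\big),\ \sup_{a,b,\theta}\Phi(a,b,\theta)\Big\}.\tag{21}$$
*The second supremum is omitted if $\dim H=1$.*

**Proof.** Denote the right side by $\lambda_0$. The strings $(\pm1)^ja$ and $Q^ja$ are nonexpansive. By (20), the mean gain of the latter tends to $\Phi(a,b,\theta)$ when $\theta\notin\pi\mathbf Z$. Continuity in $\theta$ gives $\lambda\ge\lambda_0$.

Conversely, take any unit vectors $e_1,\dots,e_p$. In the complexification of $H$, put
$$V=\sum_{j=1}^p\omega^je_j,\qquad\Psi(\theta)=\mathrm{Re}\big(\omega\langle MV,V\rangle\big)-\langle DV,V\rangle,\qquad\omega=\cos\theta+i\sin\theta.$$
The inner product is linear in its first argument. Over $\theta\in[0,2\pi]$, the mean of $\|V\|^2$ is $p$, and the mean of $\Psi$ is
$$\sum_{j=1}^{p-1}q(e_j,e_{j+1})-\langle De_1,e_1\rangle.$$

For fixed $\theta$, multiply $V$ by a unimodular scalar so that $\langle V,\overline V\rangle\ge0$. This does not change $\Psi$. Now $V=sa+itb$ with $s\ge t\ge0$ and $a,b$ orthonormal; terms containing $b$ are omitted if $t=0$. Expansion gives
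$$\Psi=2t^2\Phi(a,b,\theta)+(s^2-t^2)\big(\cos\theta\langle Ma,a\rangle-\langle Da,a\rangle\big)+t(s-t)\sin\theta\big(\langle Ma,b\rangle-\langle Mb,a\rangle\big).$$
Since $2t(s-t)\le s^2-t^2=|\langle V,\overline V\rangle|$, the original vector $V$ satisfies
$$\Psi\le\lambda_0\|V\|^2+\|M\|\,|\sin\theta|\,|\langle V,\overline V\rangle|.\tag{22}$$

Put $c_{j,l}=\langle e_j,e_l\rangle$ for $1\le j,l\le p$, and $c_{j,l}=0$ otherwise. Then
$$(1-\omega^2)\langle V,\overline V\rangle=\sum_{j,l}(c_{j,l}-c_{j-1,l-1})\,\omega^{j+l}.$$
The terms with $2\le j,l\le p$ contribute in modulus at most
$$\Delta=\sum_{2\le j,l\le p}|c_{j,l}-c_{j-1,l-1}|.$$
For each value of $j+l$ there are at most four other nonzero terms, each of modulus at most $1$. By Parseval's identity, the sum of all these other terms has mean modulus at most $4\sqrt{2p+1}$. Since $|1-\omega^2|=2|\sin\theta|$, averaging (22) gives
$$\sum_{j=1}^{p-1}q(e_j,e_{j+1})\le p\lambda_0+C(\Delta+\sqrt p),\tag{23}$$
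where $C$ depends only on $\|M\|$ and $\|D\|$.

Now cut a nonexpansive string of length $m$ into consecutive pieces of $p$ vectors and a shorter remainder. Along each diagonal of its Gram matrix, the entries are nondecreasing and lie in $[-1,1]$. Fewer than $2p$ diagonals meet the pieces, so their numbers $\Delta$ add up to at most $4p$.

The junctions and the remainder contribute $O(m/p+p)$ to the gain. Hence (23) gives
$$g_m\le m\lambda_0+O(m/\sqrt p+p).$$
Divide by $m$, let $m\to\infty$, and then let $p\to\infty$. ⋄

**Theorem 3.7** *Let $f$ be affine, let (C1) hold, and let $\kappa<\infty$. Define $\gamma_1,\gamma_2$ by (8), with $\lambda$ given by (21).*

*(a) If $\gamma<\gamma_1$, then (4) converges strongly to the unique solution of (1) for all uniform data and all $x_1$. If $\gamma>\gamma_1$ and (C2) holds, then $\{x_n\}$ is unbounded for some $x_1$, with $F=0$ and one linear nonexpansive mapping $T_n\equiv T$ of rank at most two.*

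*(b) If $\gamma<\min\{\gamma_1,\gamma_2\}$, then (4) converges strongly to that solution for all admissible data and all $x_1$. If $\gamma>\min\{\gamma_1,\gamma_2\}$ and (C2) holds, then $\{x_n\}$ is unbounded for some admissible data and some $x_1$.*

**Proof.** The convergence statements follow from Theorem 3.3 and Lemma 2.4(d). If $\gamma>\gamma_2$, then $\Lambda_\infty=\Lambda>\sigma$, and Theorem 3.5(b) applies.

It remains to treat $\gamma>\gamma_1$, where $\lambda>0$. By (21), at least one of the following exists:

- a line $E=\mathbf Ra$, with $\|a\|=1$ and $Q=\pm I$ on $E$, such that $\ell:=q(a,Qa)>0$;
- a plane $E$ with a rotation $Q$ through $\theta\notin\pi\mathbf Z$, such that $\ell:=\Phi(a,b,\theta)>0$.

Let $P$ be the orthogonal projection onto $E$, and take $T=QP$ and $F=0$. The difference $y_n$ of two trajectories of (4) satisfies
$$y_{n+1}=Ty_n+\alpha_nK_ny_n,\qquad K_n=\gamma L-AT+\frac{\beta_n}{\alpha_n}(I-T)\to M-DT.$$
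By (C2), $\alpha_n\|K_n\|\le1/4$.

Choose the two starting points so that $0\ne y_1\in E$. If $\|(I-P)y_n\|\le\|Py_n\|$, then
$$\|Py_{n+1}\|\ge\Big(1-\frac{\sqrt2}4\Big)\|Py_n\|\ge\frac{\sqrt2}4\|Py_n\|\ge\|(I-P)y_{n+1}\|.$$
By induction these inequalities hold for all $n$, and $Py_n\ne0$. It also follows that $\|(I-P)y_{n+1}\|=O(\alpha_n)\|Py_{n+1}\|$. With $e_n=Py_n/\|Py_n\|$, we obtain
$$\frac{Py_{n+1}}{\|Py_n\|}=Qe_n+\alpha_nP(M-DQ)e_n+o(\alpha_n).$$
Consequently $e_{n+1}=Qe_n+O(\alpha_n)$, and
$$\log\frac{\|Py_{n+1}\|}{\|Py_n\|}=\alpha_n\big(q(e_n,Qe_n)+o(1)\big).$$

On a line, $q(e_n,Qe_n)=\ell$. In a plane, put $\omega=\cos\theta+i\sin\theta$, so that $\omega^2\ne1$. Summation by parts and (C1) give
$$(\omega^2-1)\sum_{j<n}\alpha_je_j^2=\sum_{j<n}\alpha_j(e_{j+1}^2-e_j^2)+O\Big(\sum_{j<n}\alpha_j^2\Big)=o(\tau_n).$$
By (20), in both cases $\log\|Py_n\|=(\ell+o(1))\tau_n\to\infty$. So at least one of the two trajectories is unbounded. ⋄

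This also shows that (17) is sharp for its class of contractions. Take $H=\mathbf C$ as a real space and $A=\bar\gamma I$, and let $f$ be multiplication by $\nu+i\sqrt{\alpha^2-\nu^2}$. Then (21) gives
$$\lambda=\sqrt{\kappa^2+2\kappa\gamma\nu+\gamma^2\alpha^2}-\kappa-\bar\gamma.$$
This is positive when the inequality in (17) is strictly reversed.

When $\kappa=0$, one operator norm determines $\gamma_2$ within a factor of two.

**Corollary 3.8** *Let $f$ be affine with $L\ne0$, and let $\kappa=0$ and $\sigma<\infty$. Put $\tilde L=(A+\sigma I)^{-1/2}L(A+\sigma I)^{-1/2}$. Then*
$$\frac1{\|\tilde L\|}\le\gamma_2\le\frac2{\max\{\|\tilde L+\tilde L^*\|,\ \|\tilde L-\tilde L^*\|\}}\le\frac2{\|\tilde L\|}.$$
*In particular, $\gamma_2=1/\|\tilde L\|$ if $L^*=\pm L$. If $\sigma=0$, then $\min\{\gamma_1,\gamma_2\}=\gamma_2$.*

**Proof.** Put $A'=A+\sigma I$. For a closed string of length $m$, the gain minus $m\sigma$ equals
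$$\sum_{j<m}\big(\gamma\langle Le_j,e_{j+1}\rangle-\langle A'e_j,e_j\rangle\big)\le(\gamma\|\tilde L\|-1)\sum_{j<m}\langle A'e_j,e_j\rangle.$$
So $\gamma\|\tilde L\|<1$ implies $\Lambda<\sigma$.

If $\gamma\|\tilde L+\tilde L^*\|>2$, some unit vector $e$ satisfies $\gamma|\langle Le,e\rangle|>\langle A'e,e\rangle$. One of the closed strings $(e,e)$ and $(e,-e,e)$ then shows that $\Lambda>\sigma$.

If $\gamma\|\tilde L-\tilde L^*\|>2$, there are $x,y$ with
$$\gamma(\langle Lx,y\rangle-\langle Ly,x\rangle)>\langle A'x,x\rangle+\langle A'y,y\rangle.$$
Both sides are unchanged when $(x,y)$ is replaced by $(x\cos\theta+y\sin\theta,\,-x\sin\theta+y\cos\theta)$. Some $\theta$ makes the two norms equal, so after scaling we may assume $\|x\|=\|y\|=1$. The closed string $(x,y,-x,-y,x)$ then shows that $\Lambda>\sigma$.

The last displayed inequality of the corollary is the triangle inequality. The final assertion follows from $\lambda\le\Lambda$. ⋄

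The factor two is attained. Take $A=I$ on $\mathbf R^2$, $L(s,t)=(0,\alpha s)$ and $\sigma=0$. On a closed string $e_j=(s_j,t_j)$ we have $\sum_{j<m}s_jt_{j+1}\le m/2$. Hence $\Lambda\le\gamma\alpha/2-1$, and $\gamma_2=2/\alpha$.

**Example 3.9** Let $H=\mathbf R^2$ and $A=\mathrm{diag}(A_1,A_2)$ with $0<A_1\le A_2$. Let $f(s,t)=\alpha(-t,s)$, and suppose that $\beta_n=o(\alpha_n)$ and $1/(n\alpha_n)\to\sigma<\infty$. The mapping $G$ is strongly monotone for every $\gamma$, while (3) allows at most $\gamma\alpha<A_1$.

Formula (21) gives $\lambda=\max\{-A_1,\ \gamma\alpha-(A_1+A_2)/2\}$, and Corollary 3.8 applies with $L^*=-L$. By Theorem 3.7, the critical value of $\gamma\alpha$ for one mapping is
$$\frac{A_1+A_2}2,$$
and for countable families it is
$$\min\Big\{\frac{A_1+A_2}2,\ \sqrt{(A_1+\sigma)(A_2+\sigma)}\Big\}.$$
If $n\alpha_n\to\infty$, these are the arithmetic and geometric means of $A_1$ and $A_2$. Their ratio tends to infinity with $A_2/A_1$. The choice $A_1=1$, $A_2=9$ gives the table in Section 1.
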